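\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Hamiltonian variational ansatz without barren plateaus\\ at long evolution times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Park and Killoran proved that the Hamiltonian variational ansatz (HVA) on $N$ qubits keeps a large gradient when its parameters are nonnegative and sum to at most $\tau=\Theta(1/N)$. For long evolution times they gave numerical and heuristic evidence only. We prove that $\tau$ can grow as a power of the depth $p$, with no dependence on $N$. A bound at every point of the constraint set holds up to $\tau=\Theta(1)$, which is optimal. For uniformly sampled parameters, the gradient of the energy density keeps a constant root mean square up to $\tau=\Theta(p^{1/3})$. Under an algebraic condition, an inverse-polynomial gradient occurs with high probability up to $\tau=\Theta(\sqrt p)$. We verify this condition for Heisenberg-XYZ and transverse-field Ising models in every dimension, and for MaxCut on every cubic graph. Circuits of polynomial depth thus avoid barren plateaus at any polynomial evolution time. The proofs use approximate energy conservation and assume nothing about thermalization. Finally, we show that the scale $\sqrt p$ is optimal in general, up to a polylogarithmic factor.
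\end{abstract}

\section{Introduction}

Variational quantum algorithms minimize an expectation value over the parameters of a quantum circuit. For many-body and combinatorial problems, a standard circuit is the Hamiltonian variational ansatz (HVA)~\cite{wecker}, which includes the quantum approximate optimization algorithm (QAOA)~\cite{farhi}. With completely random parameters, a deep HVA can have a \emph{barren plateau}: every gradient component is exponentially small in the number of qubits $N$~\cite{mcclean,larocca,mao}.

Park and Killoran~\cite{pk} avoid this by constraining the total evolution time. Suppose that a gradient component of a local cost has magnitude $g=\Theta(1)$ at the identity circuit. Their Theorem~1 states that it is at least $g/4$ whenever the parameters are nonnegative and sum to at most $\tau=\Theta(1/N)$. They show that such a pointwise bound cannot go beyond constant $\tau$. They also ask whether an inverse-polynomial bound holds on average over the constraint set for some $\tau=\Omega(1)$. For long times, they argue from thermalization and numerics that energy conservation should protect the gradient.

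Other results on initialization leave this long-time regime open. Ref.~\cite{pkh} extends the $1/N$ constraint to the hardware-efficient ansatz. Its long-time statement, like the proposals of Refs.~\cite{cao,srima}, relies on many-body localization. Refs.~\cite{zhang,wang,mhiri} prove lower bounds for small angles distributed symmetrically about zero, with widths as large as $p^{-1/2}$ at depth $p$. There the signs cancel, so the net angle of each generator is typically $\cO(1)$. Nonnegative parameters have exponentially small probability under these distributions. The general theorem of Mhiri et al.~\cite{mhiri} allows any center. However, it takes a curvature bound at that center as a hypothesis, and it gives a radius $1/(\sqrt l\,\mathrm{poly}(N))$ for $l$ parameters. Kulshrestha et al.~\cite{kul} study shifted distributions through an operator-level criterion which, as they note, does not by itself guarantee a gradient.

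In this paper, we prove gradient bounds at long times for the constraint set of Ref.~\cite{pk}. Table~\ref{tab} lists the results. For standard models, including the Heisenberg chain simulated in Ref.~\cite{pk}, the averaged question has a positive answer with $\tau=\Theta(\sqrt p)$. A total time $N^b$ is therefore allowed at depth $\cO(N^{2b})$, for every $b>0$. The mechanism has two parts. Random parameters change the energy density by only $\cO(\tau/\sqrt p)$. Moreover, \emph{every} state with nearly the initial energy density responds to the last few layers of the circuit, however entangled it is.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\hline
Result & Total time $\tau$ & Gradient & Hypothesis\\ \hline
Ref.~\cite{pk} & $\cO(1/N)$ & $\ge g/4$ everywhere & $g=\Theta(1)$\\
Proposition~\ref{prop:short} & $\cO(1)$ & $\ge g/2$ everywhere & $g=\Theta(1)$\\
Theorem~\ref{thm:const} & $\cO(p^{1/3})$ & $\ge g/4$ in root mean square & $g=\Theta(1)$, energy cost\\
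Theorem~\ref{thm:main} & $\cO(\sqrt p)$ & $\ge(c\tau/p)^{\cO(1)}$ with probability $0.99$ & condition (E)\\
Theorem~\ref{thm:bp} & $\Theta(\sqrt p\log^9N)$ & $N^{-\Omega(\log N)}$ in root mean square & an HVA meeting all of these\\ \hline
\end{tabular}
\caption{Gradient bounds for an HVA with $p$ blocks. No constant depends on $N$ or $p$. In the last row, $p=N^{\Theta(1)}$.}
\label{tab}
\end{table}

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:const} proves constant lower bounds for short and long times. Section~\ref{sec:main} reaches $\tau=\Theta(\sqrt p)$, and Sec.~\ref{sec:bp} shows that barren plateaus can appear just beyond this scale. Section~\ref{sec:con} discusses what remains open. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

An HVA with $p$ blocks and generators $G_1,\dots,G_q$ is the circuit, with its cost function,
\begin{equation}
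U(\boldsymbol\theta)=\prod_{i=p}^{1}e^{-i\theta_{i,q}G_q}\cdots e^{-i\theta_{i,1}G_1},
\qquad C(\boldsymbol\theta)=\Tr[\rho_0U^\dagger OU].
\end{equation}
It has $l=pq$ layers, which we also label by a single index $a=(i,j)$. We assume that
\begin{equation}\label{eq:local}
G_j=\sum_{1\le|X|\le k}h^{(j)}_X,\qquad \max_x\sum_{X\ni x}\|h_X^{(j)}\|\le J,
\qquad O=\sum_{|X|\le k}o_X,\qquad\sum_X\|o_X\|\le w,
\end{equation}
where each term is Hermitian and acts on the set of qubits $X$. The numbers $q,k,J,w$ are constants, meaning that they do not depend on $N$, $p$ or $\tau$. The state $\rho_0$ is arbitrary, and no lattice is needed unless we say so.

The Hamiltonian of the ansatz and its energy density are
\begin{equation}
H=\sum_jG_j,\qquad h=H/N,\qquad e_0=\Tr[\rho_0h].
\end{equation}
We absorb the couplings of the target Hamiltonian into the $G_j$, so $O=h$ is the usual cost of a variational eigensolver. Equation~\eqref{eq:local} allows single local observables as well as the densities $h$ and $\bar G_j=G_j/N$. If the generators and $\rho_0$ are translation invariant, a local observable and its spatial average give the same cost.

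Write $D_j=i[G_j,\cdot\,]$ and $\lambda=2kJ$, and let $D_a=D_j$ for $a=(i,j)$. We use the standard estimate (cf.~Ref.~\cite{kms})
\begin{equation}\label{eq:comm}
\|D_{j_1}\cdots D_{j_r}O\|\le w\lambda^r r!.
\end{equation}
It holds because $D_j$ maps a term on at most $sk$ qubits to a sum of terms on at most $(s+1)k$ qubits, and multiplies the total norm by at most $2Jsk$. In particular, there is a constant $B\geq 1$ with $\|D_{j_1}\cdots D_{j_r}h\|\le B$ for $r\le3$.

The constraint set of Ref.~\cite{pk} is the simplex
\begin{equation}
\cS_\tau=\Bigl\{\boldsymbol\theta:\ \theta_a\ge0,\ \sum_a\theta_a\le\tau\Bigr\}.
\end{equation}
For uniform $\boldsymbol\theta\in\cS_\tau$, put $\theta_0=\tau-\sum_a\theta_a$. Then $(\theta_0,\dots,\theta_l)/\tau$ has the flat Dirichlet distribution, so
\begin{equation}\label{eq:mom}
\E\theta_a=\epsilon:=\frac{\tau}{l+1},\qquad
\E\theta_a\theta_{a'}=(1+\delta_{aa'})\mu,\qquad \mu:=\frac{l+1}{l+2}\,\epsilon^2 .
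\end{equation}
For large $p$, a typical point uses almost all of the time $\tau$, and the circuit is a randomized product formula for $e^{-iH\tau/q}$. We also consider the \emph{small initialization} of Ref.~\cite{pk}, in which the parameters are independent and uniform on $[0,2\tau/l]$. For both distributions, the block sums $t_i=\sum_j\theta_{i,j}$ satisfy
\begin{equation}\label{eq:v}
v:=\sum_{i=1}^p\E t_i^2\le 2\tau^2/p .
\end{equation}

\section{Constant gradient magnitudes}\label{sec:const}

We first treat the pointwise bound, and then pass to unbounded times by sampling the parameters.

\subsection{Short-time evolution}

The factor $1/N$ in Ref.~\cite{pk} comes from norms of extensive operators. An elementary expansion of the observable avoids them.

\begin{proposition}\label{prop:short}
Let $g=|\Tr[\rho_0[G_m,O]]|>0$. If $\sum_a|\theta_a|\le\tau_0:=g/(6\lambda^2w)$, then $|\partial_{i,m}C|\ge g/2$ for every $i$.
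\end{proposition}

\begin{proof}
We have $C=\Tr[\rho_0e^{\theta_1D_1}\cdots e^{\theta_lD_l}O]$. By Eq.~\eqref{eq:comm}, each Taylor coefficient of $C$ is bounded in modulus by the corresponding coefficient of $w/(1-\lambda\sum_a\theta_a)$. Put $x=\lambda\sum_a|\theta_a|$. Since $g\le\lambda w$, we have $x\le1/6$. Hence
\[
|\partial_{i,m}C(\boldsymbol\theta)-\partial_{i,m}C(0)|\le w\lambda\bigl[(1-x)^{-2}-1\bigr]\le3w\lambda x\le g/2,
\]
while $|\partial_{i,m}C(0)|=g$.
\end{proof}

Thus Theorem~1 of Ref.~\cite{pk} holds with $\tau_0=\Theta(1)$, for parameters of either sign and on any interaction graph of bounded degree. The order is optimal, because Ref.~\cite{pk} gives an example whose gradient component vanishes at total time $\pi/4$.

\subsection{Long-time evolution}

Let $\rho_i$ be the state after $i$ blocks, and define
\begin{equation}
e_i=\Tr[\rho_ih],\qquad f_j(\rho)=\Tr[\rho D_jh].
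\end{equation}
Since $[H,h]=0$, we have $\sum_jf_j(\rho)=0$ for every $\rho$. This makes $e_i$ almost a martingale. Martingales were applied to random product formulas in Ref.~\cite{chen}, and heating under random driving was bounded in Ref.~\cite{mori}. We need only the following simple estimate.

\begin{proposition}[Energy drift]\label{prop:drift}
Let the parameters be nonnegative, with a distribution invariant under permutations within any one block. Then $\E|e_n-e_0|\le B(\sqrt v+v)$ for all $n\le p$.
\end{proposition}

\begin{proof}
Let $V$ be a product of consecutive layers whose angles sum to $S$. Integrating the Heisenberg equation once and twice gives, for any operator $A$,
\begin{equation}\label{eq:taylor}
\|V^\dagger AV-A\|\le S\max_j\|D_jA\|,\qquad
\Bigl\|V^\dagger AV-A-\sum_{a\in V}\theta_aD_aA\Bigr\|\le\frac{S^2}2\max_{j,j'}\|D_jD_{j'}A\|.
\end{equation}
Applying this to block $i$, we obtain
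\begin{equation}\label{eq:incr}
e_i-e_{i-1}=\xi_i+r_i,\qquad\xi_i=\sum_j\theta_{i,j}f_j(\rho_{i-1}),\qquad|\xi_i|\le Bt_i,\quad|r_i|\le Bt_i^2 .
\end{equation}
Given the earlier blocks, the conditional mean of $\theta_{i,j}$ does not depend on $j$. The conditional mean of $\xi_i$ is therefore zero. The $\xi_i$ are orthogonal, so $\E(\sum_{i\le n}\xi_i)^2\le B^2v$. The remainders contribute at most $Bv$.
\end{proof}

The final energy thus retains the energy that the first layers supply. This yields a constant gradient at long times.

\begin{theorem}\label{thm:const}
Let $O=h$, and let $\boldsymbol\theta$ be uniform on $\cS_\tau$. Put
\[
g=\max_j|\Tr[\rho_0[G_j,h]]|,\qquad g'=\max_j|\Tr[\rho_0[H,[G_j,h]]]|.
\]
For every $\gamma>0$ there are $c,c'>0$, depending only on $\gamma,q,k,J$, such that:
\begin{enumerate}
\item[(a)] If $g\ge\gamma$ and $\tau\le cp^{1/3}$, then $\max_a\E(\partial_aC)^2\ge(g/4)^2$.
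\item[(b)] If $g=0$, $g'\ge\gamma$ and $1\le\tau\le cp^{1/3}$, then $\max_a\E(\partial_aC)^2\ge c'$.
\item[(c)] If $g\ge\gamma$, $0<\delta<1$ and $\tau\le c\delta\sqrt p/N$, then $|\partial_{1,m}C|\ge g/4$ with probability at least $1-\delta$. Here $m$ attains the maximum in $g$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:const} contains the proof. Part (b) matters because $g=0$ whenever the generators and the state are real. This includes the Heisenberg eigensolver simulated in Ref.~\cite{pk}, to which the theorem of that paper does not apply.

Indeed, let $G_x,G_y,G_z$ be the nearest-neighbor sums of $XX$, $YY$ and $ZZ$ on a large $d$-dimensional torus with even sides. Let $\rho_0$ be a N\'eel state, or the symmetric superposition of the two. The operator $G_x+G_y$ flips each of the $dN$ bonds with amplitude $2$, and each flip raises $G_z$ by $4(2d-1)$. Therefore
\begin{equation}
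g'\ge\frac2N\Tr[\rho_0H(G_z+dN)H]=32d(2d-1),
\end{equation}
and part (b) applies.

\section{Gradients up to the heating time}\label{sec:main}

By Proposition~\ref{prop:drift}, the energy density stays close to $e_0$ until $\tau$ is of order $\sqrt p$. We now turn this into a gradient bound on that whole range, also for costs other than $h$.

In this section each $G_j$ is a nonzero constant $c_j$ times a sum of distinct, mutually commuting Pauli strings, which are its terms in Eq.~\eqref{eq:local}. We call this a \emph{Pauli HVA}. The class includes the circuits in Theorem~1 of Ref.~\cite{pk}. A \emph{difference operator} of depth $K$ and weight $\Lambda$ is a finite real combination
\begin{equation}
Q=\sum_r\beta_rV_r^\dagger OV_r,\qquad\sum_r\beta_r=0,\qquad\sum_r|\beta_r|\le\Lambda,
\end{equation}
where each $V_r$ is an HVA circuit with $K$ blocks and arbitrary real angles. If $K$ blocks applied to a state give a flat cost landscape, then $Q$ has expectation zero in that state. The following condition excludes such states near the energy density $e_0$.

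\begin{quote}
\textbf{(E)} There are constants $K,\Lambda$ and $\Delta>0$ such that, for every $N$ considered, some difference operator $Q$ of depth $K$ and weight $\Lambda$ satisfies $\|h-Q\|\le|e_0|-\Delta$.
\end{quote}

The condition involves only circuits of constant depth, and it depends on $\rho_0$ only through $e_0$.

\begin{theorem}\label{thm:main}
For a Pauli HVA satisfying (E), there are constants $c,\nu>0$ with the following property. Let $p\ge K$, $0<\delta<1$ and
\begin{equation}
0<\tau\le c\,\delta\sqrt p .
\end{equation}
Draw $\boldsymbol\theta$ uniformly from $\cS_\tau$, or from the small initialization. Then, with probability at least $1-\delta$,
\begin{equation}
\max_{i>p-K,\ j}|\partial_{i,j}C|\ge\Bigl(\frac{c\,\delta\,\tau}{p}\Bigr)^{\nu}.
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:main}. To describe the scope of (E), we consider three families of Pauli HVAs on the torus $\mathbb Z_L^d$, with $d$ fixed and $N=L^d$:
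\begin{enumerate}
\item[(F1)] each $G_j$ is $c_j$ times the sum of all translates of one fixed Pauli string;
\item[(F2)] the XYZ ansatz, with nearest-neighbor generators $c_x\sum XX$, $c_y\sum YY$, $c_z\sum ZZ$;
\item[(F3)] the transverse-field Ising ansatz, with generators $c_1\sum ZZ$ and $c_2\sum X$.
\end{enumerate}
Two generators are \emph{adjacent} if a term of one anticommutes with a term of the other.

\begin{proposition}\label{prop:models}
Condition (E) holds for all sufficiently large $N$ in each of the following cases.
\begin{enumerate}
\item[(a)] The ansatz belongs to (F1), (F2) or (F3), its adjacency graph is connected, and $|e_0|=\Omega(1)$. The cost is $O=\sum_jo_j\bar G_j$ with constant $o_j$, and some generator is adjacent to exactly one $G_j$ with $o_j\ne0$.
\item[(b)] The ansatz is (F2) with $L$ even, $O=h$, and $\rho_0$ is a N\'eel state or the symmetric superposition of the two.
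\item[(c)] The ansatz is the QAOA for MaxCut on any $3$-regular graph: $G_1=-\frac12\sum_{\rm edges}ZZ$, $G_2=\sum X$, $O=\bar G_1$, with initial state $|+\rangle^{\otimes N}$.
\end{enumerate}
\end{proposition}

We prove this in Appendix~\ref{app:models}, and add two remarks here.

First, the condition on the cost in (a) holds for $O=\bar G_m$, for every $m$, when $q\ge2$. It also holds for the energy of (F3), and for the energy of the Ising chain with transverse and longitudinal fields. By symmetry, case (a) covers the observable $Y_0Y_1$ with the symmetric N\'eel state, used in Ref.~\cite{pk}, on even rings and even square tori. In all these cases, take $p=\mathrm{poly}(N)$ and $\delta=1/2$. Since the maximum in Theorem~\ref{thm:main} runs over $Kq$ components, we obtain
\begin{equation}
\max_a\ \frac1{|\cS_\tau|}\int_{\cS_\tau}(\partial_aC)^2\,d\boldsymbol\theta\ \ge\ \frac1{\mathrm{poly}(N)}
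\qquad\text{for }1\le\tau\le\tfrac c2\sqrt p .
\end{equation}
This is the type of averaged bound that Ref.~\cite{pk} asks for at $\tau=\Omega(1)$.

Second, Ref.~\cite{pk} suggests, from numerics at $p=16$, that the sum of the parameters acts like the depth of a random circuit. Gradients would then become exponentially small once this sum is well above $\log N$. Theorem~\ref{thm:main} shows that this picture does not extend to growing $p$. Parameters uniform on $[0,\eta]$ avoid barren plateaus when $p\eta^2$ is a small constant, although their sum is then of order $\sqrt p$.

\section{Barren plateaus beyond the heating time}\label{sec:bp}

We now show that the exponent $1/2$ cannot be increased. Divide a chain of $N$ qubits into segments of length $n\ge3$. On one segment, take the generators
\begin{equation}\label{eq:ex}
\sum_xX_x,\qquad\sum_xZ_x,\qquad\sum_{x\ \rm odd}Z_xZ_{x+1},\qquad\sum_{x\ \rm even}Z_xZ_{x+1},\qquad X_1,\qquad Z_1,
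\end{equation}
with open ends. Let $G_1,\dots,G_6$ be their sums over all segments. Let $O=h$, and prepare every qubit with Bloch vector $(0,3/5,4/5)$.

This Pauli HVA meets the hypotheses of Theorems~\ref{thm:const}(a) and~\ref{thm:main} uniformly in $n$ and $N$. Direct calculation gives $g\ge|f_2(\rho_0)|\ge6/5$ and $e_0\ge36/25$. One block implements $Y^{\otimes N}$ up to a phase. The difference operator $Q=(h-Y^{\otimes N}hY^{\otimes N})/2$ is the one-body part of $h$, so $\|h-Q\|\le1$ and (E) holds.

\begin{theorem}\label{thm:bp}
There is an absolute constant $\kappa$ such that the following holds for this ansatz. If $\kappa n^{9/2}\sqrt p\le\tau\le p$ and $\boldsymbol\theta$ is uniform on $\cS_\tau$, then
\begin{equation}
\E(\partial_aC)^2\le\kappa\sqrt p\;n^2\,2^{-n}\qquad\text{for every }a.
\end{equation}
\end{theorem}

See Appendix~\ref{app:bp} for the proof. For $n=\Theta(\log^2N)$ and $p=N^{\Theta(1)}$, all gradient components are superpolynomially small at some $\tau=\Theta(\sqrt p\log^9N)$. For $n=N$ and fixed $0<\eta\le1/2$, the choice $p=\lceil N^{5/\eta}\rceil$ and $\tau=p^{1/2+\eta}$ gives an exponential barren plateau.

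\section{Conclusion}\label{sec:con}

We have determined how far the parameter constraint of Ref.~\cite{pk} can be relaxed. A bound at every point holds up to constant total time. For typical points and under (E), gradients are inverse polynomial up to total time $\Theta(\sqrt p)$, and this is optimal in general up to a polylogarithmic factor. The results confirm, for these parameter distributions, the suggestion of Park and Killoran that energy conservation protects gradients.

The long-time bounds require the energy cost or condition (E). They do not cover every local observable, and they do not settle Conjecture~1 of Ref.~\cite{pk} on random time-independent Hamiltonians. The exponent $\nu$ from our proof is large. We do not know whether a constant gradient persists between $p^{1/3}$ and $\sqrt p$ uniformly in $N$. Finally, our statements concern initialization, and we make no claim about the convergence of training.

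\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:const}}\label{app:const}

For (a) and (b), we correlate the final cost with a fluctuation of the early parameters. We bound this correlation from below by energy conservation, and from above by the gradient.

\subsection{Setup}

In case (a), Proposition~\ref{prop:short} with $w=qJ$ covers $\tau\le\tau_*:=\gamma/(6\lambda^2qJ)$. In case (b), put $\tau_*=1$. We may thus assume $\tau\ge\tau_*$. Let $T\le\tau_*/2$ be a positive constant to be chosen, take $c\le T/4$, and set $n=\lfloor T/(q\epsilon)\rfloor$. Since $\tau/(2p)\le q\epsilon\le\tau/p\le c$, we have
\begin{equation}\label{eq:n}
n\le p,\qquad nq\epsilon\le T,\qquad(n-1)\epsilon\ge T/(2q).
\end{equation}

Because $\sum_jD_jh=0$, we can choose $m\ne m'$ so that $A=(D_m-D_{m'})h$ satisfies
\[
\Tr[\rho_0A]\ge g\quad\text{in case (a)},\qquad\sum_j\Tr[\rho_0D_jA]\ge g'\quad\text{in case (b)}.
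\]
Write $\theta_{i,m}=s_ix_i$ and $\theta_{i,m'}=s_i(1-x_i)$. The $x_i$ are independent and uniform on $[0,1]$. They are also independent of the $s_i$ and of all other parameters. Define $\zeta=\sum_{i\le n}(x_i-\frac12)$.

\subsection{Lower bound on the correlation}

By Eq.~\eqref{eq:incr}, $C=e_0+\sum_i(\xi_i+r_i)$. The variable $\zeta$ has mean zero and is independent of the block sums. Hence $|\E[\zeta\sum_ir_i]|\le Bv\,\E|\zeta|\le Bv\sqrt n$.

Next consider $\E[(x_{i'}-\frac12)\xi_i]$. For $i'<i$ it vanishes by the martingale property. For $i'>i$ it vanishes because $\xi_i$ does not depend on $x_{i'}$. Finally, $\xi_i$ is affine in $x_i$ with slope $s_i\Tr[\rho_{i-1}A]$. Therefore
\begin{equation}\label{eq:corr}
\E[\zeta C]\ge\frac1{12}\sum_{i\le n}\E\bigl[s_i\Tr[\rho_{i-1}A]\bigr]-Bv\sqrt n .
\end{equation}
Put $S_i=t_1+\dots+t_{i-1}$, a sum of $M=(i-1)q$ parameters. For $i\le n$, the Dirichlet moments and Eq.~\eqref{eq:n} give
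\[
\E s_i=2\epsilon,\qquad\E s_iS_i=2M\mu\le2\epsilon T,\qquad
\E s_iS_i^2=\frac{2M(M+1)\tau^3}{(l+1)(l+2)(l+3)}\le2\epsilon T^2 .
\]

In case (a), Eq.~\eqref{eq:taylor} gives $\Tr[\rho_{i-1}A]\ge g-2BS_i$. Each summand in Eq.~\eqref{eq:corr} is then at least $2\epsilon(g-2BT)$.

In case (b), $\Tr[\rho_0A]=0$. The second bound in Eq.~\eqref{eq:taylor} gives
$\Tr[\rho_{i-1}A]\ge\sum_{a\le M}\theta_a\Tr[\rho_0D_aA]-BS_i^2$.
For all $a\le M$ we have $\E s_i\theta_a=2\mu\ge\epsilon^2$. The $i$th summand is then at least $\epsilon^2(i-1)g'-2B\epsilon T^2$.

Summing over $i$ and using Eq.~\eqref{eq:n}, we find
\begin{equation}\label{eq:low}
\E[\zeta C]\ge\frac{n\epsilon}6\gamma_*-Bv\sqrt n,\qquad
\gamma_*=\begin{cases}g-2BT&\text{in case (a)},\\ g'T/(8q)-BT^2&\text{in case (b)}.\end{cases}
\end{equation}

\subsection{Upper bound and choice of constants}

Let $\Gamma^2=\max_a\E(\partial_aC)^2$. Integration by parts in each $x_i$ gives
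\[
\E[\zeta C]=\sum_{i\le n}\E\Bigl[\frac{s_ix_i(1-x_i)}2\,(\partial_{i,m}C-\partial_{i,m'}C)\Bigr].
\]
The weight has second moment $6\mu/120\le\epsilon^2/20$. By the Cauchy--Schwarz inequality, $\E[\zeta C]\le n\epsilon\Gamma/\sqrt5\le n\epsilon\Gamma/2$. Comparing with Eq.~\eqref{eq:low}, and using $v\le2\tau^2/p$, $n\epsilon\ge T/(2q)$ and $\epsilon\ge\tau/(2pq)$, we obtain
\begin{equation}
3\Gamma\ge\gamma_*-\frac{6Bv}{\epsilon\sqrt n}\ge\gamma_*-\frac{24qB}{\sqrt T}\sqrt{\frac{\tau^3}p}\ge\gamma_*-\frac{24qB}{\sqrt T}\,c^{3/2}.
\end{equation}
Choose $T=\min\{\tau_*/2,\gamma/(16qB)\}$. Then $\gamma_*\ge7g/8$ in case (a), and $\gamma_*\ge\gamma T/(16q)$ in case (b). For small enough $c$, we get $\Gamma\ge g/4$ and $\Gamma\ge\gamma T/(96q)$, respectively.

\subsection{Proof of part (c)}

Let $\varrho=\partial\rho_1/\partial\theta_{1,m}$. This operator depends only on the first block, and $\|\varrho\|_1\le2\|G_m\|\le2JN$. We have $\partial_{1,m}C=\Tr[\varrho V^\dagger hV]$, where $V$ consists of blocks $2,\dots,p$. The proof of Proposition~\ref{prop:drift} uses only linearity and the trace norm of the state. Applied to $\varrho$, it gives
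\[
\E|\partial_{1,m}C-\partial_{1,m}e_1|\le2JNB(\sqrt v+v).
\]
By Proposition~\ref{prop:short} for one block, $|\partial_{1,m}e_1|\ge g/2$ when $t_1\le\tau_0$. Markov's inequality now bounds the failure probability by $8JNB(\sqrt v+v)/g+\sqrt v/\tau_0$. Since $\sqrt v\le\sqrt2\,c\delta/N$, this is at most $\delta$ for small $c$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use a classical estimate of Cartan--Remez type, and include its short proof.

\begin{lemma}\label{lem:remez}
Let $f$ be a trigonometric polynomial on $(\mathbb R/2\pi\mathbb Z)^n$ of degree at most $W$ in each variable. Suppose that some Fourier coefficient has modulus at least $b>0$. Then, for $0<\eta\le1$, we have $|f|\ge b\eta^{2Wn}$ outside a set of normalized measure at most $2Wn\eta$.
\end{lemma}

\begin{proof}
For $n=1$, write $|f(y)|=|f_*|\prod_s|z-z_s|$ with $z=e^{iy}$ and at most $2W$ factors. Expanding the product shows that $b\le|f_*|\prod_s(1+|z_s|)$. Write $z_s=|z_s|\hat z_s$ with $|\hat z_s|=1$. Then
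\[
|z-z_s|^2=(1-|z_s|)^2+|z_s||z-\hat z_s|^2\ge(1+|z_s|)^2\,|z-\hat z_s|^2/4 .
\]
Thus $|f|\ge b\prod_s(|z-\hat z_s|/2)$. Each factor is below $\eta$ on a set of normalized measure at most $\eta$.

For $n>1$, regard $f$ as a polynomial in the last variable. By induction, one of its coefficients has modulus at least $b\eta^{2W(n-1)}$ outside a set of measure $2W(n-1)\eta$. Now apply the case $n=1$ and Fubini's theorem.
\end{proof}

Let $n=Kq$, and let $\boldsymbol\phi\in\mathbb R^n$ be the parameters of the last $K$ blocks. With the earlier blocks fixed, the cost is
\[
F(\boldsymbol\phi)=\Tr[\rho_{p-K}V(\boldsymbol\phi)^\dagger OV(\boldsymbol\phi)].
\]
We take $c\le1$, so that $\tau\le p$, and write $c_{\min}=\min_j|c_j|$.

\paragraph{Step 1: bounded degree.}
For a layer $a$ with generator $G_j$, put $y_a=2c_j\phi_a$. The terms of $G_j$ commute. Conjugating an operator supported on a set $Y$ therefore involves only the terms that meet $Y$, and there are at most $J|Y|/c_{\min}$ of them. Each raises the degree in $y_a$ by at most one, and the support grows by at most a constant factor. Apply this to each term of $O$, through all $n$ layers. It follows that $F$ is a trigonometric polynomial in $\mathbf y$, whose degree in each variable is at most a constant $W\ge1$.

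\paragraph{Step 2: a large Fourier coefficient.}
By Proposition~\ref{prop:drift}, Eq.~\eqref{eq:v} and Markov's inequality, for small $c$ we have
\begin{equation}\label{eq:good}
|e_{p-K}-e_0|\le\Delta/2
\end{equation}
except with probability $\delta/3$. On this event, (E) gives $|\Tr[\rho_{p-K}Q]|\ge\Delta/2$. Let $\hat F_0$ be the constant Fourier coefficient, and write $V_r=V(\boldsymbol\phi_r)$. Since $\sum_r\beta_r=0$,
\[
\Tr[\rho_{p-K}Q]=\sum_r\beta_r\bigl(F(\boldsymbol\phi_r)-\hat F_0\bigr).
\]
Hence $\sup|F-\hat F_0|\ge\Delta/(2\Lambda)$. Some nonzero frequency $\boldsymbol\omega\in\mathbb Z^n$ must have $|\hat F_{\boldsymbol\omega}|\ge\Delta/[2\Lambda(2W+1)^n]$. Choose $a$ with $\omega_a\ne0$. Then $\partial F/\partial\phi_a$ has a Fourier coefficient of modulus at least
\[
b=\frac{c_{\min}\Delta}{\Lambda(2W+1)^n}.
\]
The event~\eqref{eq:good} and the index $a$ depend only on the first $p-K$ blocks.

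\paragraph{Step 3: small values are unlikely.}
Condition on the first $p-K$ blocks. For the distribution on $\cS_\tau$, the vector $\boldsymbol\phi$ is uniform on a simplex with side $R=\tau-\sum_{i\le p-K}t_i\ge\theta_0$. We have $\Pr[\theta_0<x]=1-(1-x/\tau)^l\le lx/\tau$. Thus
\[
R\ge R_0:=\delta\tau/(3l)
\]
except with probability $\delta/3$. For the small initialization, $\boldsymbol\phi$ is uniform on a cube with side $R=2\tau/l\ge R_0$.

In both cases the conditional density is at most $n!/R^n$ and is supported in $[0,R]^n$. This cube is covered by period cells of $F$ of total volume at most $(R+\pi/c_{\min})^n$. When Eq.~\eqref{eq:good} holds and $R\ge R_0$, Lemma~\ref{lem:remez} gives the conditional bound
\[
\Pr\bigl[|\partial F/\partial\phi_a|<b\eta^{2Wn}\bigr]\le n!\Bigl(1+\frac\pi{c_{\min}R}\Bigr)^n2Wn\eta\le\kappa_1R_0^{-n}\eta .
\]
Here $\kappa_1\ge1$ is a constant, and we used $R_0\le1$. Take $\eta=\delta R_0^n/(3\kappa_1)$. The three failure probabilities sum to at most $\delta$. Since $\delta\ge R_0$, outside the failure events we have
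\[
|\partial F/\partial\phi_a|\ge b\,(3\kappa_1)^{-2Wn}R_0^{2Wn(n+1)}.
\]
The theorem follows with $\nu=2Wn(n+1)$, after decreasing $c$. \qed

\section{Proof of Proposition~\ref{prop:models}}\label{app:models}

\subsection{Averaging with Clifford layers}

At suitable angles the layers are Clifford unitaries. We show that they map a Pauli term to arbitrarily many strings which, after translation, anticommute in pairs. We use the polynomial description of translation-invariant Clifford maps from Refs.~\cite{svw,guwz}.

\begin{lemma}\label{lem:cliff}
Let $G,G'$ be adjacent generators of an ansatz in (F1), (F2) or (F3), rescaled to have unit coefficients. For every $M\ge1$ there is a convex combination $\Phi_M$ of conjugations by products of $G$- and $G'$-layers such that
\[
\|\Phi_M(G)\|,\ \|\Phi_M(G')\|\le dN/\sqrt M
\]
for all large $L$. The weights, angles and numbers of layers do not depend on $L$.
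\end{lemma}

\begin{proof}
For fixed $M$, the computation below involves finitely many sites around each term. We may therefore carry it out on $\mathbb Z^d$.

Pauli strings modulo phases form a module over the integral domain $\mathbb F_2[u_1^{\pm1},\dots,u_d^{\pm1}]$. Addition is the operator product, and the monomial $u^x$ translates by $x$. A bar denotes the substitution $u^x\mapsto u^{-x}$. Let $\langle P,P'\rangle$ be the sum of those $u^x$ for which $u^xP$ anticommutes with $P'$. Then
\[
\langle aP,bP'\rangle=\bar ab\langle P,P'\rangle,\qquad\langle P',P\rangle=\overline{\langle P,P'\rangle}.
\]

The terms of $G$ are the translates of at most $d$ strings $P_\alpha$, and those of $G'$ are the translates of at most $d$ strings $P'_{\alpha'}$. In each family there is a factorization $\langle P'_{\alpha'},P_\alpha\rangle=\bar b_{\alpha'}a_\alpha$:
\begin{itemize}
\item in (F1), $a=\langle P',P\rangle\ne0$ and $b=1$;
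\item in (F2), $a_\alpha=b_\alpha=1+u_\alpha$;
\item in (F3), with $G=\sum ZZ$, we have $a_\alpha=1+u_\alpha$ and $b=1$.
\end{itemize}
Define
\[
s=\sum_\alpha a_\alpha\bar a_\alpha,\qquad s'=\sum_{\alpha'}b_{\alpha'}\bar b_{\alpha'},\qquad
\mathbf p=\sum_\alpha\bar a_\alpha P_\alpha,\qquad\mathbf p'=\sum_{\alpha'}\bar b_{\alpha'}P'_{\alpha'}.
\]
Both $s$ and $s'$ are nonzero.

Let $\cA$ and $\cB$ be conjugation by $e^{i\pi G/4}$ and $e^{i\pi G'/4}$, and put $\cW=\cA\cB$. On the module, $\cA S=S+\sum_\alpha\langle P_\alpha,S\rangle P_\alpha$, and similarly for $\cB$. Both are involutions of the module, and each fixes the terms of its own generator. Moreover,
\[
\cB P_\alpha=P_\alpha+a_\alpha\mathbf p',\qquad\cB\mathbf p=\mathbf p+s\mathbf p',\qquad\cA\mathbf p'=\mathbf p'+s'\mathbf p .
\]
It follows that $\cW^nP_\alpha=P_\alpha+a_\alpha(x_n\mathbf p+y_n\mathbf p')$, where $x_0=y_0=0$ and
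\[
y_{n+1}=y_n+1+sx_n,\qquad x_{n+1}=x_n+s'y_{n+1}.
\]
Thus $y_1=1$ and $y_{n+1}=ss'y_n+y_{n-1}$. For $n\geq1$, $y_n$ is a monic polynomial of degree $n-1$ in $ss'$. Since $\langle P_\alpha,\mathbf p\rangle=0$ and $\langle P_\alpha,\mathbf p'\rangle=\bar a_\alpha s'$, we get
\begin{equation}\label{eq:front}
\langle P_\alpha,\cW^nP_\alpha\rangle=a_\alpha\bar a_\alpha s'y_n .
\end{equation}

Suppose first that $ss'\ne1$, and fix $\alpha$. Choose a lexicographic order in which $a_\alpha\bar a_\alpha$ and $s$ have the same leading monomial. Any order works if there is only one $\alpha$. Otherwise $a_\alpha\bar a_\alpha=u_\alpha+u_\alpha^{-1}$, and we put $u_\alpha$ first. The polynomial $ss'$ is invariant under the bar and differs from $0$ and $1$. Its leading monomial $u^z$ is therefore greater than $1$. The leading monomial in Eq.~\eqref{eq:front} is then $u^{nz}$.

Consequently, $P_\alpha$ anticommutes with $(u^{-z}\cW)^nP_\alpha$ for every $n\ge1$. The map $u^{-z}\cW$ preserves commutation relations, so the strings $(u^{-z}\cW)^nP_\alpha$ with $n\geq 0$ anticommute in pairs. A sum of $M$ such Hermitian strings, with any signs, has norm $\sqrt M$. Summing over translations and over $\alpha$ shows that
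\[
\Phi_M=\frac1M\sum_{n=0}^{M-1}\cW^n
\]
satisfies $\|\Phi_M(G)\|\le dN/\sqrt M$.

Exchanging $G$ and $G'$ replaces $\cW$ by $\cB\cA$, which equals $\cW^{-1}$ on the module. Suitable translates of $\cW^{-n}P'_{\alpha'}$, $0\le n<M$, thus anticommute in pairs. Applying $\cW^{M-1}$ gives the same property for the strings $\cW^nP'_{\alpha'}$. This proves the bound for $G'$.

The case $ss'=1$ occurs only in (F1), with $a$ a monomial. Each term of one generator then anticommutes with exactly one term of the other. On operators, $\cA^2\cB^2$ reverses the signs of both $G$ and $G'$. We take $\Phi_M=(\mathrm{id}+\cA^2\cB^2)/2$.
\end{proof}

\subsection{Constructing the difference operators}

Let $\cJ$ be the set of operator sequences $A=(A_N)$ with the following property. For every $\eta>0$ there are $K$ and $\Lambda$ such that, for all large $N$, $A_N$ is within $\eta$ in norm of a difference operator of depth $K$ and weight $\Lambda$. Circuits can be padded with zero angles, so $\cJ$ is a real vector space. It is closed under norm limits that are uniform in $N$, and it is invariant under every $e^{\theta D_j}$. We need two further facts.

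(i) \emph{We have $D_jO\in\cJ$. If $\bar G_{j'}\in\cJ$, then $D_j\bar G_{j'}\in\cJ$.} For $A=O$ or $A=\bar G_{j'}$, the quotient $(e^{\theta D_j}A-A)/\theta$ lies in $\cJ$. By Eqs.~\eqref{eq:comm} and~\eqref{eq:taylor}, it tends to $D_jA$ uniformly in $N$ as $\theta\downarrow0$.

(ii) \emph{Suppose that $D_j\bar G_{j'}\in\cJ$. If $\Psi$ is conjugation by a fixed product of $G_j$- and $G_{j'}$-layers, then $\Psi(\bar G_j)-\bar G_j$ and $\Psi(\bar G_{j'})-\bar G_{j'}$ lie in $\cJ$.} For one layer,
\[
e^{\theta D_j}\bar G_{j'}-\bar G_{j'}=\int_0^\theta e^{tD_j}D_j\bar G_{j'}\,dt .
\]
The Riemann sums lie in $\cJ$, and they converge uniformly in $N$ by Eq.~\eqref{eq:comm}. The same holds with $j$ and $j'$ exchanged, because $D_{j'}\bar G_j=-D_j\bar G_{j'}$. For several layers, use $\Psi_1\cdots\Psi_rA-A=\sum_s\Psi_1\cdots\Psi_{s-1}(\Psi_sA-A)$.

\paragraph{Case (a).}
Let $G_j$ and $G_{j'}$ be adjacent. By (ii) and Lemma~\ref{lem:cliff} with $M\to\infty$,
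\begin{equation}\label{eq:prop}
D_j\bar G_{j'}\in\cJ\quad\Longrightarrow\quad\bar G_j,\ \bar G_{j'}\in\cJ .
\end{equation}
The hypothesis on the cost gives an adjacent pair with $D_jO=o_{j'}D_j\bar G_{j'}$ and $o_{j'}\ne0$. By (i) and Eq.~\eqref{eq:prop}, both $\bar G_j$ and $\bar G_{j'}$ lie in $\cJ$. The same two facts carry membership along each edge of the adjacency graph. The graph is connected, so $h\in\cJ$. Since $|e_0|=\Omega(1)$, condition (E) follows.

\paragraph{Case (b).}
Here $|e_0|=d|c_z|$. Apply Lemma~\ref{lem:cliff} to $G=\sum XX$ and $G'=\sum YY$. In the notation of its proof, put $\Phi=\Phi_M\circ(\mathrm{id}+\cA)/2$. We have $\cA G=G$ and $\cA G'=\cW G'$, and $\cW$ commutes with $\Phi_M$. Hence $\|\Phi(G)\|$ and $\|\Phi(G')\|$ are at most $dN/\sqrt M$.

For a $ZZ$ bond $S_\alpha$ in direction $\alpha$,
\[
\langle S_\alpha,\cA S_\alpha\rangle=(u_\alpha+u_\alpha^{-1})\,s\ne0 .
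\]
Some translate of $S_\alpha$ therefore anticommutes with $\cA S_\alpha$. Pairing these strings gives $\|(\mathrm{id}+\cA)\sum ZZ\|\le\sqrt2\,dN$. Thus
\[
\|\Phi(h)\|\le\frac{d|c_z|}{\sqrt2}+\frac{d(|c_x|+|c_y|)}{\sqrt M}\le\frac34|e_0|
\]
for a large constant $M$. The difference operator $Q=h-\Phi(h)$ proves (E).

\paragraph{Case (c).}
Here $e_0=1$ and $\|\bar G_1\|\le3/4$. All degrees are odd, so $e^{i\pi G_1}$ is proportional to $Z^{\otimes N}$, and $e^{\pi D_1}\bar G_2=-\bar G_2$. By (i), $D_2\bar G_1=D_2O\in\cJ$. By (ii), $\bar G_2\in\cJ$. Since $\|h-\bar G_2\|\le3/4$, condition (E) holds with $\Delta=1/8$. \qed

\section{Proof of Theorem~\ref{thm:bp}}\label{app:bp}

The segments are identical and do not interact, so the cost equals that of one segment. We may take $N=n$. The proof compares the circuit with a random Clifford unitary, following the comparison method of Ref.~\cite{dsc}. We use two known facts. Every $n$-qubit Clifford unitary is, up to a phase, a product of $\cO(n^2)$ Hadamard, phase and CNOT gates~\cite{ag}. The uniform distribution on the Clifford group is a unitary $2$-design~\cite{dcel}.

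\paragraph{Step 1: Clifford unitaries are short products of layers.}
In this step angles are arbitrary and phases are ignored. Three layers of $G_1$ and $G_2$ apply any given single-qubit unitary to all qubits. Since $\mathrm{SWAP}\propto e^{i\pi(XX+YY+ZZ)/4}$, a constant number of layers swaps all odd bonds, or all even bonds. Alternating these swaps brings any qubit to site $1$ in fewer than $n$ steps. There $G_5$ and $G_6$ apply any single-qubit gate, and we then undo the swaps. Any single-qubit gate thus costs $\cO(n)$ layers.

If $G\in\{G_3,G_4\}$ contains the bond $(x,x+1)$, then
\[
e^{-i\theta Z_xZ_{x+1}}=e^{-i\theta G/2}X_xe^{i\theta G/2}X_x .
\]
A nearest-neighbor CNOT therefore costs $\cO(n)$ layers, and a general CNOT costs $\cO(n^2)$. Every Clifford unitary is a product of at most $\ell=\cO(n^4)$ layers.

\paragraph{Step 2: contraction of second moments.}
Consider operators on two copies of the segment, with the Hilbert--Schmidt norm $\|\cdot\|_2$. Put $\pi(V)A=(V^\dagger)^{\otimes2}AV^{\otimes2}$. Let $\mathcal V$ be the orthogonal complement of the operators fixed by every $\pi(V)$. Let $\Pi_j$ project onto the orthogonal complement of the operators fixed by every $\pi(e^{-i\theta G_j})$.

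For $A\in\mathcal V$, the Clifford average of $\pi(V)A$ vanishes. Some Clifford unitary therefore has $\|\pi(V)A-A\|_2\ge\|A\|_2$. A single $G_j$-layer moves $A$ by at most $2\|\Pi_jA\|_2$. By Step~1 and the triangle inequality,
\begin{equation}\label{eq:gap}
\max_j\|\Pi_jA\|_2\ge\|A\|_2/(2\ell).
\end{equation}

For now, let the parameters be independent exponential variables with mean $\sigma=\tau/l\le1$. The map $M_j=\E\,\pi(e^{-i\theta G_j})$ is normal. Its eigenvalues are $(1-i\sigma\omega)^{-1}$ with integer $\omega$, and $\omega\ne0$ exactly on the range of $\Pi_j$. Hence
\[
\|M_jA\|_2^2\le\|A\|_2^2-\tfrac12\sigma^2\|\Pi_jA\|_2^2,\qquad\|M_jA-A\|_2\le\|\Pi_jA\|_2 .
\]
The average over one block is $M=M_1\cdots M_6$. For $A\in\mathcal V$, put $A^{(6)}=A$, $A^{(j-1)}=M_jA^{(j)}$ and $\delta_j=\|\Pi_jA^{(j)}\|_2$. The second inequality gives $\|\Pi_jA\|_2\le\sum_{j'}\delta_{j'}$ for every $j$. By Eq.~\eqref{eq:gap}, $\sum_j\delta_j^2\ge\|A\|_2^2/(24\ell^2)$. The first inequality now yields
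\[
\|MA\|_2^2\le\Bigl(1-\frac{\sigma^2}{48\ell^2}\Bigr)\|A\|_2^2 .
\]
Let $r=\lfloor(p-1)/2\rfloor$. The hypothesis forces $p\geq\kappa^2n^9$, so $r\ge p/4$ and $r\sigma^2\ge\tau^2/(144p)\ge\kappa^2n^9/144$. For large $\kappa$, the norm of $M^r$ on $\mathcal V$ is at most $4^{-n}$.

Let $A_1,A_2$ be Hermitian operators on one segment, at least one of them traceless. The Haar average of $\Tr[A_1V^\dagger A_2V]^2$ is at most $\|A_1\|_2^2\|A_2\|_2^2/(4^n-1)$. If $V$ consists of $r$ random blocks, it follows that
\begin{equation}\label{eq:two}
\E\Tr[A_1V^\dagger A_2V]^2\le3\cdot4^{-n}\|A_1\|_2^2\|A_2\|_2^2 .
\end{equation}

\paragraph{Step 3: the gradient.}
We have $\|G_j\|\le n$ and $\|h\|\le4$. Each layer $a$ comes after the first $r$ blocks or before the last $r$ blocks. Let $V$ be these $r$ blocks, and condition on all other parameters.

In the first case, $\partial_aC=\Tr[\rho_0V^\dagger A_2V]$, where $A_2$ is traceless and $\|A_2\|\le8n$. In the second case, $\partial_aC=\Tr[A_1V^\dagger hV]$, where $A_1$ is traceless and $\|A_1\|_2\le2n$. In both cases the product of the two Hilbert--Schmidt norms is at most $8n2^{n/2}$. Equation~\eqref{eq:two} gives $\E(\partial_aC)^2\le192\,n^22^{-n}$ for exponential parameters.

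On $\cS_\tau$, the joint density of the exponential variables is at least $(l/\tau)^le^{-l}$. The uniform density is $l!/\tau^l$. The uniform density is therefore larger by a factor of at most $l!\,e^l/l^l\le e\sqrt l$. Since $l=6p$, the theorem follows. \qed

\end{document}
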